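# A Gaussian dichotomy for Markov chain quasi-Monte Carlo with randomly ordered points

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao's method drives a Gibbs sampler with $N$ low-discrepancy points taken in random order. It is one of the two drivers in the unbiased Markov chain quasi-Monte Carlo method of Du and He. Their experiments give root mean square error (RMSE) rates between $N^{-1/2}$ and $N^{-1}$ and suggest that nearly Gaussian posteriors do best. This work determines the true rate. For smooth and stable Gibbs samplers, we prove a central limit theorem and show that the RMSE equals $\sigma_L N^{-1/2}+O(N^{-1}(\log N)^c)$ with an explicit $\sigma_L$. No intermediate exponent can therefore occur. For the posterior mean, with the full conditionals sampled by inversion, $\sigma_L=0$ if and only if the target is Gaussian up to independent noise within the blocks. For two-block samplers, the fast rate for the first block alone already forces Gaussian structure. In Bayesian linear and probit regression, the rate is exactly $N^{-1/2}$. In linear regression with $n$ observations and $p$ coefficients, the RMSE reduction factor levels off near $\sqrt{2n}$. Reversing the order of the two blocks raises this level to about $n\sqrt{2/p}$.

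## 1 Introduction

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)$ by averaging $f$ over $N$ states of a chain. With independent and identically distributed (IID) inputs, the root mean square error (RMSE) is of order $N^{-1/2}$. Markov chain quasi-Monte Carlo (MCQMC) uses more evenly distributed inputs. An early and simple version is due to Liao [16]: take $N$ quasi-Monte Carlo (QMC) points, shuffle them, and use one point for each sweep of a Gibbs sampler.

Consistency of MCQMC is well understood [4, 21, 23], and Tribble and Owen [23] showed that this theory applies to Liao's method. Less is known about rates. Chen [3] and Liu [17] obtained rates near $N^{-1}$ under strong contraction, for inputs that are equidistributed across many consecutive steps. Dick, Rudolf and Zhu [5] proved that good inputs exist. None of these rate results covers Liao's method. Recent accounts [6, 20] still describe the fast rates of the constructions used in practice as empirical.

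Du and He [7] combined MCQMC with a coupling correction for the burn-in bias. In Bayesian linear regression, they fitted for Liao's method a rate of $N^{-0.71}$ with 506 observations and $N^{-1}$ with 20640 observations. They suggested that large data sets help because the posterior is then close to Gaussian. This raises a precise question: *for which targets do randomly ordered points beat the Monte Carlo rate?* One expects shuffling to leave some Monte Carlo noise, but it is not evident when that noise cancels.

We make three contributions. First, we find the exact leading term of the RMSE and prove a central limit theorem (Theorem 1). The rate is either $N^{-1/2}$ or, up to logarithms, $O(N^{-1})$. We do not assume that chains with common inputs contract. Second, we identify all targets whose mean has the fast rate, for any number of blocks of any size (Theorem 2). They are the Gaussian laws, up to independent noise within blocks. Theorem 3 gives a necessary condition of the same kind for the first of two blocks. Third, we settle the rate for the linear and probit models of [7], and we show that the order of the blocks changes the limiting variance in the linear model by a factor of about $n/p$.

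Several earlier ideas are used. The variance in Theorem 1 is a Markov chain analogue of Stein's formula for Latin hypercube sampling [22] and Owen's for Latin supercube sampling [18]. Permutation limit theorems are classical for serial statistics with a fixed window [8, 10]. Our proof uses the martingale approximation of [9], a second Poisson equation as in stochastic approximation [2], and a boundary cutoff in the spirit of [19]. Theorems 2 and 3 are in the tradition of the Darmois–Skitovich theorem [15], but no linearity is assumed here. The scalar case of the last step in the proof of Theorem 3 is due to Zhang and Hyvärinen [24, Lemma 7].

Section 2 fixes notation, and Section 3 proves the limit theorem. Section 4 characterizes the fast rate. Section 5 treats the regression models, and Section 6 discusses limitations.

## 2 Background

### 2.1 Gibbs samplers

Split $\mathbb R^d=E_1\oplus\dots\oplus E_s$ into coordinate blocks. The target $\pi$ is a density on $\Omega=\Omega_1\times\dots\times\Omega_s$, where each $\Omega_i\subset E_i$ is open and convex. We write $x_i$, $x_{<i}$, $x_{-i}$ and so on for groups of blocks, padded with zeros when convenient.

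A uniform input $u\in(0,1)^d$ is represented by $z=\Phi^{-1}(u)$, with the standard normal quantile function applied componentwise. Let $\gamma=\mathcal N(0,I_d)$. The generator $\psi_i(x_{-i},\cdot)$ maps a standard normal vector in $E_i$ to a draw from $\pi(\cdot\mid x_{-i})$. One sweep is
$$
y=\phi(x,z),\qquad y_i=\psi_i\big((y_{<i},x_{>i}),z_i\big),\quad i=1,\dots,s .
$$
Its transition kernel is $P$, with density $P(x,y)$. The usual generator is the Rosenblatt transformation, which inverts successive conditional distribution functions.

### 2.2 Liao's method

Let $u_1,\dots,u_N$ be randomized QMC points in $(0,1)^d$, and let $\zeta$ be an independent uniform permutation of $\{1,\dots,N\}$. Liao's method sets
$$
z_t=\Phi^{-1}(u_{\zeta(t)}),\qquad X_t=\phi(X_{t-1},z_t),\qquad \hat\mu_N=\frac1N\sum_{t=1}^N f(X_t).
$$

### 2.3 The coupled estimator

The estimator of [7] is $F_{k:m}=\hat\mu_N+\mathrm{BC}_{k:m}$. Here our $X_0$ is the last state of an IID burn-in, and the correction $\mathrm{BC}_{k:m}$ comes from a second, coupled chain. Proposition 2 of [7] gives
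$$
E|\mathrm{BC}_{k:m}|^2=O(N^{-2})\tag{1}
$$
when, uniformly in $N$, $f$ has bounded moments of some order above two along both chains, the meeting time has geometric tails, and the chains stay together after meeting. Only (1) is needed to transfer our results to $F_{k:m}$. We do not use unbiasedness.

## 3 Convergence analysis

Smooth means $C^\infty$. A smooth function is *tempered* if it and each of its derivatives grow at most polynomially.

**Assumption 1.** The density $\pi$ is smooth and positive on $\Omega$. Each $\psi_i$ is smooth, and $\psi_i(x_{-i},\cdot):E_i\to\Omega_i$ is a diffeomorphism.

**Assumption 2.** The map $\phi$ is tempered. For each multi-index $\alpha\ne0$, the function $(\partial_x^\alpha\log P)(x,\phi(x,z))$ grows at most polynomially in $(x,z)$.

**Assumption 3.** For some norm and constants $\rho<1$, $C$ and $\kappa$, we have $\|\phi(x,z)\|\le\rho\|x\|+C(1+|z|)^\kappa$. For $x$ in any bounded subset of $\Omega$, the measures $P(x,\cdot)$ dominate a common nonzero measure.

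**Assumption 4.** Each $u_j$ is uniform, and the star discrepancy of $u_1,\dots,u_N$ is almost surely at most $C(\log N)^d/N$. The state $X_0$ is independent of the points and of $\zeta$, and each of its moments is bounded in $N$.

The second part of Assumption 3 is automatic if $\Omega=\mathbb R^d$. The randomly shifted Sobol' points of [7] satisfy Assumption 4. Gaussian targets with Rosenblatt generators satisfy Assumptions 1–3, and further examples are given in Section 5.

For a tempered vector-valued $f$, let
$$
G=\sum_{t\ge0}P^t\big(f-\pi(f)\big),\qquad H=PG=G-f+\pi(f).
$$
These are tempered by Lemma 3.1 below. Define
$$
\Delta(x,z)=G(\phi(x,z))-H(x),\qquad h(z)=\int\Delta(x,z)\,\pi(dx),\qquad K=\Delta-h .
$$
Then $K$ has mean zero in each argument separately. With expectations under $\pi\otimes\gamma$, put
$$
\Sigma=E[\Delta\Delta^\top],\qquad \Sigma_L=E[KK^\top]=\Sigma-E[hh^\top].
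$$
The matrix $\Sigma$ is the usual asymptotic covariance under IID inputs.

**Theorem 1.** *Under Assumptions 1–4, for every tempered $f$ we have $\sqrt N(\hat\mu_N-\pi(f))\Rightarrow\mathcal N(0,\Sigma_L)$. Moreover, for some $c<\infty$,*
$$
\big(E|\hat\mu_N-\pi(f)|^2\big)^{1/2}=\sqrt{\operatorname{tr}\Sigma_L/N}+O\big(N^{-1}(\log N)^c\big).
$$
*If (1) holds, both statements also hold for $F_{k:m}$.*

In particular, Liao's method is asymptotically never worse than IID sampling. The proof rests on two lemmas.

**Lemma 3.1.** *Let Assumptions 1–3 hold. Let $g(x,a)$ be tempered on $\Omega\times\mathbb R^l$, with $\int g(x,a)\pi(dx)=0$ for all $a$. Then $\hat g=\sum_{t\ge0}P^tg$ is tempered and $\hat g-P\hat g=g$. Here $P$ acts on $x$.*

*Proof.* We use Harris's theorem in the form of [11]. It states that if $Pw\le\rho'w+C$ for a function $w\ge1$ and some $\rho'<1$, and a minorization holds on every sublevel set of $w$, then $\pi(w)<\infty$ and $P^t\to\pi$ geometrically in the $w$-weighted supremum norm. By Assumption 3, it applies to $w=1+\|x\|^q$ for every $q\ge1$.

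Each $\partial_a^\beta g$ has $\pi$-mean zero. Hence $\sum_tP^t\partial_a^\beta g$ converges locally uniformly to a continuous function of polynomial growth, which equals $\partial_a^\beta\hat g$. Also $\hat g=g+P\hat g$, and
$$
\partial_x^\alpha\partial_a^\beta P\hat g(x,a)=\int(\partial_a^\beta\hat g)(\phi(x,z),a)\,\frac{\partial_x^\alpha P}{P}(x,\phi(x,z))\,\gamma(dz).
$$
The ratio is a polynomial in derivatives of $\log P$. By Assumption 2, the integrand is continuous and of polynomial growth. This justifies the differentiation, by Fubini's theorem, and proves the claim. ∎

**Lemma 3.2.** *Let $r=5\sqrt{\log N}$, let $\nu$ be a probability measure on $[-r,r]^d$, and put*
$$
\delta(\nu)=N^{-1}+\sup_{a}\big|(\nu-\gamma)((-\infty,a])\big| .
$$
*For $j\in\{1,2\}$ and tempered $g$ on $\Omega\times\mathbb R^{jd}$, there are constants $C,c$, independent of $N$, $\nu$ and $x$, such that*
$$
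\Big|\int g(x,\cdot)\,d(\nu-\gamma)^{\otimes j}\Big|\le C(\log N+|x|)^c\,\delta(\nu)^j .
$$

*Proof.* Multiply $g$ by a smooth cutoff that equals one on $[-r,r]^{jd}$, vanishes outside $[-r-1,r+1]^{jd}$, and has derivatives bounded uniformly in $N$. The Gaussian mass outside $[-r,r]^d$ is $O(N^{-12})$. By the Cauchy–Schwarz inequality, the integral changes by at most $C(\log N+|x|)^cN^{-6}$. Now integrate by parts once in each coordinate. The distribution function of $(\nu-\gamma)^{\otimes j}$ is bounded in absolute value by $\delta(\nu)^j$, and the full mixed derivative of the truncated function has $L^1$ norm at most $C(\log N+|x|)^c$. ∎

*Proof of Theorem 1.* Let $\mathcal S_N=N(\hat\mu_N-\pi(f))$, and let $\mathcal A$ be the event that all $z_t$ lie in $[-r,r]^d$. Then $\Pr(\mathcal A^c)=O(N^{-11})$. Each $z_t$ has law $\gamma$, so Assumption 3 bounds every moment of $X_t$ uniformly in $t$ and $N$. Therefore $E|\mathcal S_N|^4=O(N^4)$ and $E[|\mathcal S_N|^21_{\mathcal A^c}]=o(1)$.

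Condition on $X_0$ and on the points $u_j$, and suppose that $\mathcal A$ holds. Norms below refer to the random permutation. We write $A\lesssim B$ for $|A|\le C(\log N+|X_0|)^cB$. Assumption 3 gives $X_t\lesssim1$ for all $t$.

For $0\le t<N$, let $\nu_t$ be the empirical measure of $z_{t+1},\dots,z_N$. It is the conditional law of $z_{t+1}$ given $\mathcal F_t=\sigma(\zeta(1),\dots,\zeta(t))$. Put $\delta_t=\delta(\nu_t)$, so that $\delta_0\lesssim1/N$.

Hoeffding's inequality for sampling without replacement [14] gives $\Pr(|\nu_t(B)-\nu_0(B)|>v)\le2e^{-2(N-t)v^2}$ for every set $B$. Orthants cut out at most $(N+1)^d$ subsets of the points. A union bound therefore yields
$$
\|\delta_t\|_4\lesssim(N-t)^{-1/2}.\tag{2}
$$

By the definition of $\Delta$,
$$
\mathcal S_N=H(X_0)-H(X_N)+\sum_{t=0}^{N-1}\Delta(X_t,z_{t+1}).\tag{3}
$$
Each summand is $\lesssim1$, and its conditional mean is $\lesssim\delta_t$ by Lemma 3.2. Together with (2), this gives the preliminary bound
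$$
\|\mathcal S_N\|_2\lesssim\sqrt N\quad\text{for every tempered }f.\tag{4}
$$

We now split $\Delta=h+K$. Lemma 3.2 gives $\sum_th(z_t)=N\nu_0(h)\lesssim1$. Put
$$
\kappa_t=\int K(X_t,z)\,\nu_t(dz),\qquad \mathcal M_N=\sum_{t=0}^{N-1}\big(K(X_t,z_{t+1})-\kappa_t\big).
$$
Then $\mathcal M_N$ is a sum of martingale differences. We claim that $\|\sum_t\kappa_t\|_2\lesssim1$.

Apply Lemma 3.1 to $K$, and set
$$
k_t(x)=\int\hat K(x,z')\,\nu_t(dz'),\qquad K_2(x,z,z')=\hat K(\phi(x,z),z')-P\hat K(x,z').
$$
The tempered function $K_2$ has $\gamma$-mean zero in each of $z$ and $z'$. Since $K=\hat K-P\hat K$,
$$
\kappa_t=\big[k_t(X_t)-k_t(X_{t+1})\big]+e_t,\qquad e_t=\int K_2(X_t,z_{t+1},z')\,\nu_t(dz').
$$
The total variation of $\nu_t-\nu_{t-1}$ is at most $2/(N-t+1)$. Summation by parts shows that the sum of the brackets is $\lesssim1$. Lemma 3.2 gives $e_t\lesssim\delta_t$ and
$$
E[e_t\mid\mathcal F_t]=\int K_2(X_t,\cdot,\cdot)\,d(\nu_t-\gamma)^{\otimes2}\lesssim\delta_t^2 .
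$$
By (2) and the orthogonality of martingale differences,
$$
\Big\|\sum_te_t\Big\|_2\lesssim\Big(\sum_t\frac1{N-t}\Big)^{1/2}+\sum_t\frac1{N-t}\lesssim1 .
$$
This proves the claim. Hence, by (3),
$$
\|\mathcal S_N-\mathcal M_N\|_2\lesssim1.\tag{5}
$$

Let $v(x)=\int KK^\top(x,z)\gamma(dz)$, which is tempered with $\pi(v)=\Sigma_L$. The conditional covariance of the $t$-th increment of $\mathcal M_N$ differs from $v(X_t)$ by $\lesssim\delta_t$. By (2), and by (4) applied to $v$, the predictable covariance satisfies
$$
\|\langle\mathcal M\rangle_N-N\Sigma_L\|_2\lesssim\sqrt N.\tag{6}
$$

Set $\mathcal M_N=0$ outside $\mathcal A$ and remove the conditioning. The increments are $\lesssim1$, so the conditional Lindeberg condition holds. With (6), the martingale central limit theorem [12, Corollary 3.1] gives $\mathcal M_N/\sqrt N\Rightarrow\mathcal N(0,\Sigma_L)$.

If $\Sigma_L\neq0$, then (6) also gives $(E|\mathcal M_N|^2)^{1/2}=\sqrt{N\operatorname{tr}\Sigma_L}+O((\log N)^c)$. If $\Sigma_L=0$, then $K\equiv0$ by continuity, and so $\mathcal M_N=0$. Both assertions now follow from (5). Adding a term that satisfies (1) changes neither. ∎

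## 4 Characterization of the fast rate

### 4.1 The full posterior mean

**Definition 1.** The target $\pi$ is *essentially Gaussian* if
$$
-\log\pi(x)=\tfrac12Q(\Gamma(x),\Gamma(x))+\sum_{i=1}^sF_i(x_i),\qquad\Gamma(x)=(\Gamma_1(x_1),\dots,\Gamma_s(x_s)),
$$
with the following ingredients.

- Each $V_i\subset E_i$ is a subspace with $\Omega_i+V_i=\Omega_i$.
- $Q$ is a positive definite form on $V=\bigoplus_iV_i$.
- The maps $\Gamma_i:\Omega_i\to V_i$ and $F_i:\Omega_i\to\mathbb R$ are smooth, with $\Gamma_i(x_i+v)=\Gamma_i(x_i)+v$ and $F_i(x_i+v)=F_i(x_i)$ for $v\in V_i$.

Under such a target, $\Gamma(X)$ is Gaussian. The remainders $X_i-\Gamma_i(X_i)$ are independent of each other and of $\Gamma(X)$. For scalar blocks, the definition says that some coordinates are jointly Gaussian and each remaining coordinate is independent of all the others.

**Theorem 2.** *Let Assumptions 1–3 hold and let $f(x)=x$. If $\Sigma_L=0$, then $\pi$ is essentially Gaussian. Conversely, if $\pi$ is essentially Gaussian and the generators are Rosenblatt transformations, then $\Sigma_L=0$.*

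The first assertion holds for every choice of generators allowed by the assumptions. We begin by turning $\Sigma_L=0$ into an identity that does not involve the generators. Put $U=-\log\pi$, $M_x=H'(x)$, and
$$
W_i=\operatorname{span}\{H(x)-H(x'):x_{>i}=x'_{>i}\},\qquad W=W_s .
$$
The spaces $W_i$ increase with $i$, we have $M_xE_i\subset W_i$, and the ranges of the $M_x$ span $W$.

**Lemma 4.1.** *In the setting of Theorem 2, suppose that $\Sigma_L=0$. Let $\xi=\xi(x,y)=y+H(y)-H(x)$. Then $\Omega+W=\Omega$, and $\xi(x,\cdot)$ maps $\Omega$ onto $\Omega$ for each $x$. For all $x,y\in\Omega$ and $w\in W_i$,*
$$
\nabla_iU(y_{\le i},x_{>i})=\nabla_iU(\xi),\qquad\nabla_iU(x+w)=\nabla_iU(x),\qquad M_y=M_\xi.\tag{7}
$$

*Proof.* Let $R_i(x)=\psi_i(x_{-i},\cdot)^{-1}(x_i)$. The input $Z(x,y)$ that moves $x$ to $y$ has blocks $Z_i(x,y)=R_i(y_{\le i},x_{>i})$. We have $K\equiv0$ by continuity. After adding the constant $\pi(f)$ to $h$, this reads
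$$
h(Z(x,y))=y+H(y)-H(x).\tag{8}
$$
Taking $y=x$ gives $h\circ R=\mathrm{id}$ on $\Omega$.

We first show that $h$ takes values in $\Omega$. Let $\mathcal G$ be the additive group generated by the differences $H(x)-H(x')$. For each $x$, the map $Z(x,\cdot)$ is onto $\mathbb R^d$. So (8) shows that the range of $h$ is $\mathcal G$-invariant, contains $\Omega$, and lies in $\Omega+\mathcal G$. It is therefore the open set $\Omega+\mathcal G$.

Now run the sampler with a constant input $z$. The orbit is bounded by Assumption 3, and summing (8) shows that its averages converge to $h(z)$. Thus the range of $h$ is an open subset of $\overline\Omega$ that contains $\Omega$. By convexity, it equals $\Omega$.

The set $R(\Omega)$ is open, because $h\circ R=\mathrm{id}$ makes $R$ a local diffeomorphism. It is also closed, because it equals $\{z:R(h(z))=z\}$. Hence $R:\Omega\to\mathbb R^d$ is a diffeomorphism with inverse $h$, and (8) becomes
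$$
R_i(y_{\le i},x_{>i})=R_i\big(y+H(y)-H(x)\big).\tag{9}
$$

The left side of (9) does not depend on $x_{\le i}$. So $H(x)-H(x')$ is a period of both $\Omega$ and $R_i$ whenever $x_{>i}=x'_{>i}$. These differences form a connected set containing $0$. The common periods form a closed subgroup of $\mathbb R^d$, whose identity component is a subspace. Thus every $w\in W_i$ is a period.

Fix $x$ and $y^0$, and let $y$ vary subject to $y_{>i}=y^0_{>i}$. Then $H(y)-H(y^0)\in W_i$, so
$$
R_i(y_{\le i},x_{>i})=R_i(y+c),\qquad c=H(y^0)-H(x).\tag{10}
$$
As a function of block $i$, the map $R_i$ determines the full conditional density by change of variables. Hence $\pi(y_i\mid y_{<i},x_{>i})=\pi(y_i+c_i\mid(y+c)_{-i})$. Differentiating the logarithm in $y_i$ at $y^0$ gives the first identity in (7). Periodicity gives the second in the same way.

Finally, (10) shows that $\partial_yZ(x,y)$ is the lower block triangle of $R'(\xi)$, including the diagonal. By (9), it also equals $R'(\xi)(I+M_y)$. Since $R'(\xi)$ is invertible, $M_y$ depends only on $\xi(x,y)$. The pair $(\xi,\xi)$ gives the same value of $\xi$, so $M_y=M_\xi$. ∎

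*Proof of Theorem 2.* Suppose that $\Sigma_L=0$. Let $S$ and $T$ be the symmetric forms of second and third derivatives of $U$. A subscript gives the base point when it matters. The second identity in (7) gives
$$
S(E_i,W_j)=0\quad\text{and}\quad T(E_i,W_j,\cdot)=0\qquad(j\le i).\tag{11}
$$
Let $e\in E_i$ and $b\in E_k$. Differentiating the first identity in (7) with respect to $x$ along $b$ gives
$$
-S_\xi(e,M_xb)=1_{\{i<k\}}\,S_{(y_{\le i},x_{>i})}(e,b).\tag{12}
$$
Setting $y=x$, and then differentiating along any vector $c$, we obtain
$$
-S(e,Mb)=1_{\{i<k\}}\,S(e,b),\tag{13}
$$
$$
-T(e,Mb,c)-S(e,H''(b,c))=1_{\{i<k\}}\,T(e,b,c).\tag{14}
$$

*Step 1: there are no three-block interactions.* Take $e,b,c$ in three different blocks, and sum (14) over their six orderings with alternating signs. The first term is symmetric in $e,c$ and the second in $b,c$, so the left side sums to zero. On the right, the orderings $123$, $132$ and $231$ survive, with signs $+,-,+$. Therefore
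$$
T(E_i,E_j,E_k)=0\qquad(i,j,k\text{ distinct}).\tag{15}
$$

*Step 2: derivatives along $W$.* Differentiate (12) with respect to $y$ along $c\in E_j$, where $j\neq i$. The right side has derivative zero. This is immediate if $i\ge k$ or $j>i$, and it follows from (15) if $j<i<k$. Since $M_y=M_\xi$, we get
$$
T_\xi(w,e,c+M_\xi c)=0,\qquad w=M_xb .
$$
For fixed $x$ the point $\xi$ is arbitrary. By linearity, this holds at all points and for all $w\in W$.

If $j<i$, the term containing $M_\xi c$ vanishes by (11), so $T(w,e,c)=0$. By symmetry, this holds whenever $j\ne i$. It follows that $T(w,e,Mc)=0$ for $j\neq i$, and (11) gives the same for $j=i$. Thus
$$
T(W,E_i,E_j)=0\quad(i\ne j),\qquad T_\xi(W,\cdot,M_\xi\,\cdot)=0.\tag{16}
$$

Let $V_i$ be the projection of $W$ to $E_i$, and let $V=\bigoplus_iV_i\supset W$. Fix $w\in W$ and $e\in E_i$. By the first part of (16), $\partial_wU$ is a sum of functions of single blocks. So the linear functional $T_\xi(w,e,\cdot)$ depends only on $\xi_i$ and sees only the $i$-th block of its argument.

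By (11) and (16), this functional vanishes on $W_i$ and on the range of $M_{\xi'}$ for every $\xi'$ with $\xi'_i=\xi_i$. Modulo $W_i$, the matrix $M_{\xi'}$ does not depend on $\xi'_i$. Hence the functional vanishes on all of $W$, and so on $V$:
$$
T(W,V,\cdot)=0.\tag{17}
$$

*Step 3: $U$ is quadratic along $V$.* In (14), take $i<k$ and $c\in V_i$. The first term vanishes by (17). The second vanishes by (11), since $H''(b,c)\in W_i$. So $T(V_i,E_i,E_k)=0$.

For $w\in W$, (15) and (16) give $T(w_i,e,b)+T(w_k,e,b)=0$. Hence $T(V_k,E_i,E_k)=0$ as well. With (15), we conclude that $T(V,E_i,E_k)=0$ whenever $i\ne k$.

For $v\in V_i$ and $e\in E_i$, this and (17) give $T(w_i,v,e)=T(w,v,e)=0$. Altogether, $T(V,V,\cdot)=0$. The restriction $Q$ of $S$ to $V$ is therefore constant. Since $\Omega$ is a product and $\Omega+W=\Omega$, we have $\Omega+V=\Omega$. Integrability of $\pi$ along almost every coset of $V$ forces $Q$ to be positive definite.

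*Step 4: the Gaussian part splits off.* Define $\Gamma(x)\in V$ by $Q(\Gamma(x),v)=\partial_vU(x)$ for $v\in V$. Then $\Gamma(x+v)=\Gamma(x)+v$. Fix $x$ and $k$, and let $e\in E_k$ satisfy $S(e,V_k)=0$. Such vectors form a complement of $V_k$ in $E_k$. We claim that
$$
\Gamma'(x)e=0,\qquad S(e,E_j)=0\quad(j\ne k).\tag{18}
$$

Put $a=e-\Gamma'(x)e$, so that $S(a,V)=0$. By (13), for every $j$ and $b\in E_j$,
$$
S(a_{<j},b)=-S(a,Mb)=0.\tag{19}
$$
Hence $S(a_{\ge j},V_j)=0$. Since $Q$ is positive definite, descending induction on $j$ gives $a_j=0$ for $j>k$, and then $a_k=e$. Next, $a_{<k}\in V$, and (19) gives
$$
Q(a_{<k},a_{<k})=S(a,a_{<k})-S(e,a_{<k})=0 .
$$
So $a=e$. This shows that $\Gamma'(x)e=0$ and $S(e,V)=0$. By (19), it also shows that $S(e,E_j)=0$ for $j>k$.

Finally, (13) gives $Q(Me,Me)=-S((Me)_{<k},e)=0$. Thus $Me=0$, and (13) gives $S(E_j,e)=0$ for $j<k$. This proves (18).

By (18), $\Gamma'(x)$ maps $E_k$ into $V_k$, so $\Gamma_i$ depends only on $x_i$. Moreover, $S(e,e')=Q(\Gamma'e,\Gamma'e')$ for any $e,e'$ in different blocks. Therefore $F=U-\frac12Q(\Gamma,\Gamma)$ has no mixed derivatives between blocks, so it is a sum $\sum_iF_i(x_i)$. Also $\partial_vF=0$ for $v\in V$. Hence $\pi$ is essentially Gaussian.

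*The converse.* Let $\pi$ be essentially Gaussian. The $i$-th full conditional is a fixed law translated by a vector of $V_i$ that is linear in $\Gamma(x)_{-i}$. The Rosenblatt transformation commutes with translations. Induction over the blocks gives
$$
\phi(x,z)=B\Gamma(x)+\eta(z),\qquad\Gamma(\phi(x,z))=B\Gamma(x)+\Gamma(\eta(z))
$$
for some function $\eta$. Here $B$ is the block Gauss–Seidel matrix of $Q$, whose spectral radius is below one because $Q$ is positive definite. Hence $H=(I-B)^{-1}B\Gamma+\text{const}$. The coefficient of $\Gamma(x)$ in $\Delta(x,z)$ is $B+(I-B)^{-1}(B^2-B)=0$, so $K=0$. ∎

### 4.2 The mean of one block

The experiments in [7] estimate only the mean of the regression coefficients, which form one of two blocks. Theorem 2 does not exclude a fast rate for that block alone. The next result deals with this case.

**Theorem 3.** *Let Assumptions 1–3 hold for a two-block sampler with state $(\beta,\omega)$, where $\beta$ is updated first and $\Omega_1=\mathbb R^p$. Let $f=\beta$, and suppose that $\Sigma_L=0$. Then there is a subspace $W\subset\mathbb R^p$ such that, under $\pi$, the coset $\beta+W$ is independent of $\omega$, and the conditional law of $\beta$ given this coset is almost surely Gaussian.*

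If the blocks are dependent, then $W\ne0$. In particular, if the blocks are dependent and $p=1$, then $\beta$ is Gaussian. We need one elementary fact.

**Lemma 4.2.** *If $e^{-\ell}$ is a smooth positive probability density on a Euclidean space, then some compactly supported average of the matrices $\nabla^2\ell(x)$ is positive definite.*

*Proof.* For a smooth cutoff $\chi$, integration by parts gives
$$
\int\chi^2\,\partial_v^2\ell\,e^{-\ell}\ge\frac12\int\chi^2(\partial_v\ell)^2e^{-\ell}-2\int(\partial_v\chi)^2e^{-\ell}.
$$
The gradients of $\ell$ span the space, since a probability density cannot be invariant along a direction. Let $\chi$ equal one on a growing ball, with $\sup|\nabla\chi|\to0$. Then the first term on the right is at least $c|v|^2$ for some $c>0$, and the second is $o(|v|^2)$. ∎

*Proof of Theorem 3.* The function $H$ depends only on $\omega$. Let $W$ be the span of its differences, and subtract a constant so that $H$ takes values in $W$. Put $b(\beta)=H(\psi_2(\beta,0))$ and $a(\beta)=\beta+b(\beta)$. After adding a constant to $h$, the identity $K\equiv0$ gives, for $\beta=\psi_1(\omega,z_1)$,
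$$
a(\beta)=H(\omega)+h(z_1,0),\qquad H(\psi_2(\beta,z_2))-b(\beta)=h(z_1,z_2)-h(z_1,0).\tag{20}
$$
By the first identity, the coset $L=\beta+W$ is a function of $z_1$, so it is independent of $\omega$. We may assume that $W\neq0$.

*Step 1: $a$ is a diffeomorphism.* Differentiating the first identity in $\omega$ gives $a'(\beta)\,\partial_\omega\psi_1=H'(\omega)$ for all $(\beta,\omega)$. Thus the range of $a'(\beta)$ contains $W$. Since $a'(\beta)$ is the identity modulo $W$, it is invertible. For fixed $\beta$, the ranges of $\partial_\omega\psi_1$ therefore span $W$. Differentiating the second identity in $\omega$ now shows that its left side depends on $\beta$ only through $L$.

The diffeomorphism $\psi_1(\omega',\cdot)\circ\psi_1(\omega,\cdot)^{-1}$ preserves each coset and adds $H(\omega')-H(\omega)$ to the value of $a$. Compose $\dim W$ such maps, along curves on which the derivatives of $H$ form a basis of $W$. The inverse function theorem then gives diffeomorphisms $J_w$ of $L$, smooth in $w\in W$ near $0$, with $a\circ J_w=a+w$. These show that $a:L\to L$ is a covering map. Since $L$ is simply connected, $a$ is a diffeomorphism of each coset, and hence of $\mathbb R^p$.

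*Step 2: a functional equation.* Let $(\beta,\omega)\sim\pi$, and put
$$
\theta=a(\beta),\qquad\tau=H(\omega),\qquad\varepsilon=\theta-\tau,\qquad\eta=\tau-b(\beta).
$$
Condition on $L$, and write $m_\theta,m_\tau,m_\varepsilon,m_\eta$ for the conditional laws. By (20) and Step 1, $\varepsilon$ is independent of $\tau$ and has a smooth positive density on $L$. Also $\eta$ is independent of $\theta$. With $\tilde b=b\circ a^{-1}$, Bayes' formula reads
$$
m_\eta\big(d\tau-\tilde b(\theta)\big)=\frac{m_\varepsilon(\theta-\tau)}{m_\theta(\theta)}\,m_\tau(d\tau).\tag{21}
$$
Testing against smooth compactly supported functions shows that $m_\theta$ has a smooth positive version, for which (21) holds at every $\theta\in L$.

Let $\Xi(\beta)$ be the derivative of $\tilde b$ along $W$ at $a(\beta)$. On $W$ we have $\Xi(\beta)=I-a'(\beta)^{-1}$, so $1$ is never an eigenvalue of $\Xi(\beta)$.

The ranges of $\Xi(\beta)$, $\beta\in L$, span $W$. Otherwise, some linear functional $\lambda$, nonzero on $W$, would make $\lambda(\tilde b)$ constant on $L$. Then $\lambda(\tau)$ would be independent both of $\lambda(\varepsilon)$ and of $\lambda(\tau)+\lambda(\varepsilon)$. Its characteristic function would have modulus one near zero, so it would be constant. This contradicts the definition of $W$.

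Differentiating (21) in $\theta$ therefore shows that $\nabla m_\eta=g\,m_\eta$ in the sense of distributions, for a smooth vector field $g$. By elliptic regularity, $m_\eta$ has a smooth density. This density is positive, because it solves a linear differential equation along each line.

Let $S_\eta$ and $S_\varepsilon$ be the Hessians of $-\log m_\eta$ and $-\log m_\varepsilon$. Take logarithms in (21), differentiate once in $\tau$ and once in $\theta$, and use $\varepsilon+\eta=\beta$. This gives
$$
S_\eta(y)\,\Xi(\beta)=S_\varepsilon(\beta-y)\qquad(y\in W,\ \beta\in L).\tag{22}
$$

*Step 3: solving (22).* A vector in the kernel of $\Xi(\beta)$ is annihilated by every value of $S_\varepsilon$. By Lemma 4.2, $\Xi(\beta)$ is therefore invertible. All values of $S_\eta$ and $S_\varepsilon$ then have the same range, which is $W$ by the same lemma. Consequently,
$$
A(w):=S_\eta(y)^{-1}S_\eta(y+w)=\Xi(\beta)\,\Xi(\beta+w)^{-1}
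$$
depends only on $w$, and $A(w+w')=A(w)A(w')$.

Let $\bar S$ be a positive definite average of $S_\eta$. The products $S_\eta(y)A(w)$ and $S_\eta(y)\Xi(\beta)$ are symmetric, so $A(w)$ and $\Xi(\beta)$ are self-adjoint with respect to $\bar S$. The same holds for $\Xi(\beta+w)=A(w)^{-1}\Xi(\beta)$, so $A(w)$ and $\Xi(\beta)$ commute.

Fix $\beta_0\in L$. There is a basis of common eigenvectors $v$, each satisfying
$$
A(w)v=e^{\lambda(w)}v,\qquad\Xi(\beta_0+w)v=\kappa e^{-\lambda(w)}v
$$
for some real $\kappa$ and some real linear functional $\lambda$. Hence
$$
v^\top S_\eta(w)v=e^{\lambda(w)}\,v^\top S_\eta(0)v,\qquad v^\top S_\varepsilon(\beta_0+w)v=\kappa e^{-\lambda(w)}\,v^\top S_\eta(0)v .
$$
By Lemma 4.2, each expression is positive for some $w$, so $\kappa>0$. If $\lambda\neq0$, then $\kappa e^{-\lambda(w)}=1$ for some $w$, which was excluded in Step 2.

Thus $A\equiv I$, and $\Xi$, $S_\eta$ and $S_\varepsilon$ are constant. So $a$ is affine on $L$, and $m_\eta$ and $m_\varepsilon$ are Gaussian. By (21), $\log m_\theta$ is quadratic. Hence $\theta$ and $\beta$ are Gaussian on $L$. ∎

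The following example shows why the proof needs $\Omega_1=\mathbb R^p$. Let $\omega\sim\mathrm{Gamma}(1,1)$, let $q\mid\omega$ be exponential with rate $\omega$, and put $\beta=\log(q/(1+q))<0$. The sweep is $q'=g_1/\omega$, $\omega'=g_2/(1+q')$, with gamma inputs $g_1,g_2$. Then $\beta'=\log(g_1/g_2)+\log\omega'-\log\omega$. Up to boundary terms, the sum of the $\beta_t$ does not depend on the order of the inputs. This example corresponds to the non-Gaussian case of [24, Lemma 7].

## 5 Bayesian regression examples

In this section $f=\beta$, and the design matrix $\mathbf D\in\mathbb R^{n\times p}$ has full column rank.

### 5.1 Bayesian linear regression model

Let $\mathbf y\sim\mathcal N(\mathbf D\beta,\sigma^2I)$, with independent priors $\beta\sim\mathcal N(b_0,B_0)$ and $\sigma^2\sim\mathrm{IGa}(n_0/2,s_0/2)$, as in [7]. Choose linear coordinates in which $B_0=I$ and $\mathbf D^\top\mathbf D=\operatorname{diag}(\lambda_j)$. Let $\hat\beta$ be the least squares estimate, $a=b_0-\hat\beta$, $n_1=n+n_0$ and $s_*=s_0+|\mathbf y-\mathbf D\hat\beta|^2$. We use the generators
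$$
\beta_j=\hat\beta_j+a_j\theta_j+\sqrt{\theta_j}\,z_j,\qquad\theta_j=\frac{\sigma^2}{\sigma^2+\lambda_j},
$$
$$
\sigma^2=\frac{s(\beta)}{\chi},\qquad s(\beta)=s_*+\sum_j\lambda_j(\beta_j-\hat\beta_j)^2,
$$
where $\chi\sim\chi^2_{n_1}$ is obtained by inversion. The state is $(\beta,\omega)\in\mathbb R^{p+1}$, with $\omega=\log\sigma^2$.

Assumptions 1–3 hold for either order of the blocks. To check this, write $\log\chi=l(z)$. The density of $\log\chi$ is log-concave, so at its $u$-quantile it is at least $c\min(u,1-u)$. Hence $|l'|\le C(1+|z|)$. The exponential tail of $\chi$ gives $e^l\le C(1+z^2)$. Since $l''=-zl'-\frac12(n_1-e^l)(l')^2$, induction shows that $l$ is tempered.

The functions $\theta_j$ and $\sqrt{\theta_j}$ have bounded derivatives of all orders in $\omega$, so $\phi$ is tempered. The derivatives of $\log P$ in the old state are bounded by a constant times either $1+\sum_j(\beta_j-\hat\beta_j)^2/\theta_j$ or $1+\chi$, according to the order. Both are $O(1+|z|^2)$. Finally, the updates satisfy $|\beta|\le C(1+|z|)$ and $|\omega|\le2\log(1+|\beta|)+C(1+|z|^2)$, which gives Assumption 3.

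The marginal posterior of $\beta$ is a Gaussian density times $s(\beta)^{-n_1/2}$, so it is Gaussian along no line. The blocks are dependent. When $\beta$ is updated first, Theorems 1 and 3 show that the RMSE is of exact order $N^{-1/2}$ for every data set. The next result gives the constant for large $n$, in both orders.

**Proposition 1.** *Fix $p$ and the prior, and let $n\to\infty$. Suppose that each $\lambda_j/n$ stays in a compact subset of $(0,\infty)$, that $\hat\beta$ is bounded, and that $s_*/n\to\sigma_0^2\in(0,\infty)$. Then*
$$
\frac{\operatorname{tr}\Sigma_L}{\operatorname{tr}\Sigma}\sim
\begin{cases}
1/(2n),&\text{if each sweep updates }\beta\text{ first},\\
p/(2n^2),&\text{if each sweep updates }\sigma^2\text{ first}.
\end{cases}
$$

*Proof.* Put $J=(s(\beta)-s_*)/\sigma_0^2$. Dominated convergence in the marginal posterior shows that $J\Rightarrow\chi^2_p$, with convergence of moments. Under $\pi$, we have $\sigma^2=s(\beta)/\chi$ with $\chi$ independent of $\beta$. Hence $\operatorname{Var}\sigma\sim\sigma_0^2/(2n)$, and
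$$
E\theta_j\sim\frac{\sigma_0^2}{\lambda_j},\qquad\operatorname{Var}\sqrt{\theta_j}\sim\frac{\sigma_0^2}{2n\lambda_j},\qquad\|b\|_2=O(n^{-3/2}),
$$
where $b=E[\beta\mid\omega]-E\beta$.

Let $\varrho$ be the maximal correlation of $\beta$ and $\omega$. Both marginal chains are reversible, with norm $\varrho^2$ on centered $L^2$ functions. We have
$$
s(\beta)=s_*+\sum_j\lambda_j\big(a_j^2\theta_j^2+2a_j\theta_j^{3/2}z_j+\theta_jz_j^2\big),\qquad 0\le\lambda_j\frac{d\theta_j}{d\sigma^2}\le1 .
$$
So one step of the $\sigma^2$-chain has Lipschitz constant at most $C(1+|z|^2)/\chi$, whose mean is $O(1/n)$. For a centered Lipschitz function, the $L^2$ norms of its iterates thus decay geometrically with ratio $O(1/n)$. Such functions are dense, so the spectral theorem gives $\varrho^2=O(1/n)$.

Suppose that $\beta$ is updated first. Then $\|H\|_2\le\|b\|_2/(1-\varrho^2)=O(n^{-3/2})$. With remainders in $L^2$,
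$$
\Delta_j=\sqrt{\theta_j}\,z_j+O(n^{-3/2}),\qquad K_j=\big(\sqrt{\theta_j}-E\sqrt{\theta_j}\big)z_j+O(n^{-3/2}).
$$
Put $\Sigma_0=\sigma_0^2(\mathbf D^\top\mathbf D)^{-1}$. Then $\Sigma=\Sigma_0+o(n^{-1})$ and $\Sigma_L=\Sigma_0/(2n)+o(n^{-2})$.

Suppose that $\sigma^2$ is updated first. The matrix $\Sigma$ is unchanged, because the $\beta$-chain has the same law under IID inputs. Now $\|H\|_2\le\varrho\|b\|_2/(1-\varrho^2)=O(n^{-2})$. The old state enters the sweep only through
$$
\omega=\log(s_*/\chi)+\log(1+\sigma_0^2J/s_*).
$$
We have $\partial_\omega\theta_j=\theta_j(1-\theta_j)$ and $\partial_\omega\sqrt{\theta_j}=\frac12\sqrt{\theta_j}(1-\theta_j)$. So the term $a_j\theta_j$ contributes $O(n^{-2})$ to $K_j$, and Taylor's formula gives
$$
K_j=\frac{\sigma_0}{\sqrt{\lambda_j}}\,\frac{J-EJ}{2n}\,z_j+o(n^{-3/2}).
$$
Since $\operatorname{Var}J\to2p$, we obtain $\Sigma_L=p\,\Sigma_0/(2n^2)+o(n^{-3})$. The change of coordinates and its inverse are bounded in $n$, so these matrix expansions also hold in the original coordinates. ∎

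By Theorem 1, the RMSE reduction factor over IID sampling tends to $(\operatorname{tr}\Sigma/\operatorname{tr}\Sigma_L)^{1/2}$ as $N\to\infty$. Table 1 evaluates the leading terms from Proposition 1 at the sizes used in [7]. These are formula values, not simulations.

**Table 1.** Limiting RMSE reduction factors of Liao's method, to leading order in $n$.

| Data set | $n$ | $p$ | $\beta$ first: $\sqrt{2n}$ | $\sigma^2$ first: $n\sqrt{2/p}$ |
|---|---|---|---|---|
| Boston | 506 | 14 | 32 | 191 |
| California | 20640 | 9 | 203 | 9730 |

The difference has a simple cause. The main nonlinearity is the product of a draw of $\sigma$ with the normal input of the following $\beta$ update. Updating $\sigma^2$ first puts both inputs in the same QMC point, so the shuffle does not separate them.

### 5.2 Bayesian probit regression model

Consider the Albert–Chib sampler [1] with a flat prior, as in [7]. Multiply the $i$-th row of $\mathbf D$ by $2y_i-1$. Assume that no $\beta\ne0$ has $\mathbf D\beta\ge0$ componentwise, which makes the posterior proper. The absolute latent variables form the block $\omega\in(0,\infty)^n$.

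The sweep first draws $\beta\sim\mathcal N((\mathbf D^\top\mathbf D)^{-1}\mathbf D^\top\omega,(\mathbf D^\top\mathbf D)^{-1})$ by a linear generator. With $m=\mathbf D\beta$, it then samples the truncated normals by inversion:
$$
\omega_i=m_i+t(-m_i,z_i),\qquad t(a,z)=\Lambda^{-1}\big(\Lambda(a)+\Lambda(z)\big),\qquad\Lambda=-\log(1-\Phi).
$$

**Proposition 2.** *Under Assumption 4, the RMSE of Liao's method for the posterior mean of $\beta$ is asymptotic to $cN^{-1/2}$ for some $c>0$.*

*Proof.* Assumption 1 is clear. The hazard $\lambda=\Lambda'$ is increasing and satisfies $\lambda(a)\le1+|a|$ and $(\log\lambda)'(a)=\lambda(a)-a$. Since $t>\max(a,z)$, the derivatives $\partial_at=\lambda(a)/\lambda(t)$ and $\partial_zt=\lambda(z)/\lambda(t)$ lie in $(0,1)$. All higher derivatives are polynomials in these two ratios and in $a,z,t,\lambda(a),\lambda(z),\lambda(t)$. So $\phi$ is tempered.

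The old state enters $P$ only through the mean of the Gaussian law of $\beta$. This gives Assumption 2 and the minorization in Assumption 3.

The derivative bounds also give $0<\omega_i\le(m_i)_++C(1+|z_i|)$. By compactness and the condition on $\mathbf D$, there is $\rho<1$ with $|m_+|\le\rho|m|$ on the range of $\mathbf D$. Up to a linear function of $z$, the vector $m$ is an orthogonal projection of the old $\omega$. Hence the new state $(\beta',\omega')$ satisfies
$$
|\omega'|\le\rho|\omega|+C(1+|z|),\qquad|\beta'|\le C(|\omega|+|z|).
$$
So Assumption 3 holds for the norm $|\omega|+\epsilon|\beta|$ with $\epsilon$ small.

The blocks are dependent. If $\Sigma_L=0$, Theorem 3 would make the marginal posterior $\prod_i\Phi((\mathbf D\beta)_i)$ the exponential of a quadratic along some line. This identity would extend to complex values of the line parameter. At least one factor is nonconstant along the line, because $\mathbf D$ has full column rank. Moreover, $\Phi$ has complex zeros by Hadamard's factorization theorem, since it has order two and is not the exponential of a quadratic. This is a contradiction. So $\Sigma_L\neq0$, and Theorem 1 applies. ∎

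## 6 Conclusions and discussions

Randomly ordered QMC points remove exactly the part of the asymptotic variance that the input of a single sweep explains. What remains is the interaction between that input and the current state. For the posterior mean, this interaction vanishes only for essentially Gaussian targets, which gives a precise form to the role of Gaussianity suggested in [7]. Under our assumptions, an exponent such as $0.71$ cannot be an asymptotic rate of Liao's method. A natural reading of the fitted exponents is that the $N^{-1/2}$ term is small for large data sets and takes over only at large $N$. We have not proved this reading, since we do not track how the remainder in Theorem 1 depends on $n$ and $d$.

The results have two further limitations. The generators must be smooth bijections, so the acceptance–rejection steps of the Pólya–Gamma sampler in [7] are not covered. The order of the points must also be uniformly random. The theorems therefore place no restriction on Harase's sequences [13], which balance the inputs of consecutive sweeps as well.
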